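\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\Nt}{\mathsf{N}_t}
\newcommand{\Nc}{\mathsf{N}_c}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\BC}{\mathrm{BC}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\EE}{\mathbb{E}}

\title{\huge A Nearly Linear Pseudotime Threshold for Worst-Case Quantum Hamiltonian-Based Gene Network Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the quantum Hamiltonian-based gene expression model of Sohail, Sudharshan, Pradhan and Rao, a network of $n$ genes is inferred from $\Nt$ random pseudotime bins with $\Nc$ cells each. We determine, up to logarithmic factors, how many bins are needed for polynomially many cells to suffice in the worst case. We take weights in $[-1,1]$, pseudotimes uniform on $(0,1]$, and any fixed single-qubit informationally complete measurement. The initial state is a known product state satisfying two quantitative nondegeneracy conditions, which hold with high probability for random Bloch angles. In this setting, estimating every weight with error below $1$ requires $n\Nt\Nc\ge\exp(\Omega(n/(\Nt\log 2\Nt)))$, whereas $O(n\log n)$ bins and polynomially many cells suffice. With $o(\sqrt{n/\log n})$ bins and polynomially many cells, no estimator has a worst-case Euclidean error of smaller order than that of the zero estimate. The lower bounds come from networks in which other genes record the states of the two endpoints of an edge. The main ingredient is a time-independent two-body subnetwork of $m$ genes that makes such a record in time $O(\log m/m)$.
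\end{abstract}

\section{Introduction}
Single-cell sequencing observes each cell once, so a gene regulatory network (GRN) has to be inferred from snapshots of a population. Sohail, Sudharshan, Pradhan and Rao \cite{source} proposed a \textit{quantum-like} model for such data, the quantum Hamiltonian-based gene expression model (QHGM). Genes are qubits, and regulatory edges are terms of a Hamiltonian. A cell is the outcome of a fixed local informationally complete measurement (IC-POVM) at some pseudotime. The learner chooses neither the initial state, nor the measurement, nor the times. There are therefore two separate resources: the number $\Nt$ of pseudotime bins and the number $\Nc$ of cells per bin.

Theorem 1 of \cite{source} gives recovery from $\Nt,\Nc=\tilde O(n^6)$, assuming that the expected loss is $\mu_0$-strongly convex and that every outcome has probability at least $p_{\min}$. The notation hides a factor $\mu_0^{-2}p_{\min}^{-4}$, and $p_{\min}\le 4^{-n}$ because there are $4^n$ outcomes. That paper also argues that extra cells cannot make up for too few bins, and it observes such a failure numerically. It proves no lower bound. We ask how far the number of bins can be reduced, and what happens beyond that point.

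The question is tied to the role of short times in quantum Hamiltonian learning. Protocols without control commonly estimate derivatives at time zero from evolutions shorter than the inverse local interaction strength \cite{franca,gu,outofcontrol}. Short evolutions can be avoided in some settings, using interleaved controls \cite{shin}, or random inputs and certain random Hamiltonians \cite{longtimes}. On the negative side, Zhou and Gong \cite[Proposition F.7]{zhou} show that a time grid of spacing $t_0$ cannot resolve coefficients of size $\pi/t_0$. That aliasing argument needs large coefficients and commensurate times. The lower bounds of Chen, Li and Slote \cite{chen} apply to much more powerful learners, and their strength grows with the locality of the Hamiltonian. Neither gives an exponential bound for bounded two-body couplings observed at random times.

Our starting point is the classical fact that an environment which records an observable hides the phases between its eigenspaces \cite{zurek}. Jerbi et al.\ \cite{jerbi} used the phase of a GHZ-type state in a similar way, to show that shallow measurements cannot learn certain deep circuits. In QHGM, the environment can be made of other genes. If these genes act independently, a record takes time $n^{-1/2}$, which only gives a barrier at about $\sqrt n$ bins. To reach the true threshold we need a record in time close to $1/n$.

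We obtain such a record from two-axis countertwisting \cite{kitagawa}, whose motion along the separatrix is described in \cite{munoz}. Twisting is known to amplify weak signals in echo protocols \cite{davis,anders}. Yin \cite{yin} proved that time-dependent few-body Hamiltonians implement gates in time $n^{-1+\delta}$. Those protocols switch the Hamiltonian between stages. Our subnetwork has to be time-independent, use only the two-body terms of QHGM, and start from the given product state. The contributions are as follows.

\textbf{$1.$ Hidden Edges:} Suppose that a constant fraction of the genes start with an $X$-component bounded away from zero. We construct networks in which a prescribed edge changes the outcome law by at most $C\exp(-cnt_0/\log(1/t_0))$, at all times $t\in[t_0,1]$ (Theorem~\ref{thm:hidden}). A second construction hides a constant fraction of all edges once $t_0\ge C\sqrt{\log n/n}$.

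\textbf{$2.$ The Threshold for the Number of Bins:} For random initial Bloch angles, worst-case recovery from polynomially many cells needs $\Omega(n/\log^2n)$ bins, and $O(n\log n)$ bins suffice (Theorems~\ref{thm:lower} and~\ref{thm:upper}, Corollary~\ref{cor:threshold}). Neither bound uses convexity or a lower bound on the likelihood.

\textbf{$3.$ The Rate of Hiding:} Our single-edge example survives a rescaling of the other edges at the two endpoints. Among examples with this stability, its exponent is optimal up to the logarithm, once $nt_0\ge\log(1/t_0)$ (Proposition~\ref{prop:rate}).

\section{Main Results}
We first fix the model. We then state the construction of hidden edges, its consequences for the number of bins, and a limit on the rate of hiding.

\subsection{Model and Sampling Design}
Let $Q_i=(I-Z_i)/2$. A network is a vector $\bfw\in\calW:=[-1,1]^{n(n-1)}$, with Hamiltonian
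\[
H(\bfw)=\sum_{i\ne j}w_{ij}\,Q_iY_j .
\]
The initial state $\psi_0=\bigotimes_i e_i$ is a known pure product state with Bloch vectors $(x_i,y_i,z_i)$. Each gene is measured with the same single-qubit IC-POVM $\{\Lambda_\omega\}$, which has finitely many outcomes. This covers the four-outcome measurement of \cite{source} as well as random Pauli measurements. We write $p_{t,\bfw}$ for the joint outcome law in the state $e^{-\ii tH(\bfw)}\psi_0$.

The data consist of $\Nt$ independent uniform times in $(0,1]$, with $\Nc$ independent outcomes at each time. An estimator $\widehat\bfw$ is any function of the times and outcomes, possibly randomized. The ranges of the weights and times are those of the synthetic experiments in \cite{source}. The box $\calW$ lies inside the parameter ball of that paper when the radius is $n$.

Fix $\kappa\in(0,1]$, and call gene $i$ \emph{coherent} if $|x_i|\ge\kappa$. The lower bounds use the first condition below, and the upper bound uses the second.
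\begin{itemize}
\item[(C1)] At least $\kappa n$ genes are coherent.
\item[(C2)] $\Gamma:=\min_{a\ne b}|x_ay_bz_b-x_by_az_a|>0$.
\end{itemize}
Throughout, $c,c_0,c_1,\dots$ and $C$ are positive constants that depend only on $\kappa$ and the POVM. The values of $c$ and $C$ may change from line to line.

\subsection{Networks with Hidden Edges}
Let $\calA$ and $\calB$ be disjoint sets of $k$ genes each, called \emph{hubs}. A \emph{background} is a network with no edge entering $\calA$, no edge leaving $\calB$, and no edge from $\calA$ to $\calB$. A \emph{completion} of it assigns arbitrary weights in $[-1,1]$ to the $k^2$ edges from $\calA$ to $\calB$. For a given background, let
\[
\Delta(t):=\max_{\text{completions }\bfw,\bfw'}\TV(p_{t,\bfw},p_{t,\bfw'}),
\]
where $\TV$ is the total variation distance.

\begin{theorem}\label{thm:hidden}
Assume (C1). Let $0<t_0\le1/2$, and let $\calA,\calB$ be any disjoint sets of $k$ genes each, with $1\le k\le c_0n$.
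\begin{itemize}
\item[(a)] There is a background with
\[
\max_{t\in[t_0,1]}\Delta(t)\le Ck\exp\Big(-\frac{c\,nt_0}{k\log(1/t_0)}\Big).
\]
\item[(b)] There is a background with $\max_{t\in[t_0,1]}\Delta(t)\le Cn^2\exp(-c\,nt_0^2)$.
\end{itemize}
\end{theorem}

\noindent\textit{The hidden weights are still present in the state.} Take $k=1$ with coherent hubs $a,b$, and take $w_{ab}=\pm1$. The term $Q_aY_b$ commutes with the background, so the overlap of the two states at time $t$ is $\langle\psi_0|e^{2\ii tQ_aY_b}|\psi_0\rangle$. Their trace distance is therefore at least $ct$. Since the measurement is informationally complete, the two outcome laws differ at every $t\in(0,1]$. The theorem says that the difference is exponentially small.

\subsection{The Number of Pseudotime Bins}
\begin{theorem}\label{thm:lower}
Assume (C1), and put $\ell=\log(n\Nt\Nc)$. The following hold for every estimator.
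\begin{itemize}
\item[(a)] If $\Nt\log(2\Nt)\,\ell\le cn$, there is a $\bfw\in\calW$ for which, with probability at least $1/3$,
\[
\|\widehat\bfw-\bfw\|_\infty\ge1\quad\text{and}\quad
\|\widehat\bfw-\bfw\|_2\ge\frac{cn}{\Nt\log(2\Nt)\,\ell}.
\]
\item[(b)] If $\Nt^2\,\ell\le cn$, there is a $\bfw\in\calW$ for which $\|\widehat\bfw-\bfw\|_2\ge cn$ with probability at least $1/3$.
\end{itemize}
\end{theorem}

\noindent\textit{Trading bins for cells.} By (a), an estimator that finds every weight with error below $1$, with probability above $2/3$ on every network, needs
\[
\Nc\ \ge\ \frac1{n\Nt}\exp\Big(\frac{c\,n}{\Nt\log(2\Nt)}\Big).
\]
In the range of (a), the worst-case Euclidean error can decay only logarithmically in $\Nc$. In the range of (b), it has the same order as the error of the estimate $\widehat\bfw=0$, which is at most $n$. The proof uses only the size of the earliest time, so the theorem also holds for the equally spaced times $i/\Nt$.

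\begin{theorem}\label{thm:upper}
Assume (C2), and let $\varepsilon,\delta\in(0,1/2]$. If
\[
\Nt\ge Cn\log\frac{n}{\Gamma\varepsilon\delta}
\quad\text{and}\quad
\Nc\ge C\Big(\frac n{\Gamma\varepsilon}\Big)^{12}\log\frac{n}{\Gamma\varepsilon\delta},
\]
then an explicit linear estimator satisfies $\|\widehat\bfw-\bfw\|_\infty\le\varepsilon$ with probability at least $1-\delta$, for every $\bfw\in\calW$.
\end{theorem}

Theorem~\ref{thm:upper} adapts the interpolation method of \cite{franca,gu} to a single input state and random times. Its purpose is to locate the threshold in $\Nt$, and we have not optimized the exponent $12$.

\begin{corollary}\label{cor:threshold}
Let the initial polar and azimuthal Bloch angles be independent and uniform on $[0,\pi]$ and $[0,2\pi]$. With probability $1-O(1/n)$ over the initial state, both of the following hold.
\begin{itemize}
\item[(i)] With $\Nt\ge Cn\log n$ and $\Nc\ge n^C$, every network in $\calW$ can be estimated to within $1/n$ in each weight, with probability at least $1-1/n$.
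\item[(ii)] For each $D\ge1$, if $\Nt\le cn/(D\log^2n)$ and $\Nc\le n^D$, then every estimator misses some weight of some network by at least $1$, with probability at least $1/3$.
\end{itemize}
\end{corollary}

\begin{remark}
Some condition such as (C2) is needed for an upper bound. Take $\psi_0=|+\rangle^{\otimes n}$. Then $Z_iY_j\psi_0=Z_jY_i\psi_0$, so $H(\bfw)\psi_0=0$ whenever $\bfw$ is antisymmetric with zero column sums. Such networks exist for all $n\ge3$, and they give the same data as the empty network. A related first-order ambiguity appears in \cite{outofcontrol}.
\end{remark}

\subsection{The Rate of Hiding}
For $k=1$, the proof of Theorem~\ref{thm:hidden}(a) gives the same bound when all background edges at the two hubs are multiplied by any $s\in[1/2,1]$. No example with this stability can do much better.

\begin{prop}\label{prop:rate}
Let $a,b$ be coherent genes, and let $\bfw^\pm\in\calW$ agree except that $w^\pm_{ab}=\pm1$. Obtain $\bfw^\pm(s)$ by multiplying all other weights incident to $a$ or $b$ by $s$. Then, for every $t\in(0,1]$,
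\[
\max_{s\in[1/2,1]}\TV\big(p_{t,\bfw^+(s)},p_{t,\bfw^-(s)}\big)\ \ge\ c\,t^Ce^{-Cnt}.
\]
\end{prop}

\section{Discussion}
Bins and cells play different roles in QHGM. The earliest of $\Nt$ random bins falls near time $1/\Nt$. A dense network can hide an edge at all times after $\mathrm{polylog}(n)/n$, so the number of bins has to be nearly linear in $n$. The obstruction is statistical: it applies to VQ-Net \cite{source} and to every other estimator, whatever its running time.

Our lower bounds are worst-case statements. The hard networks have large degrees, and they depend on $t_0$ and on the initial state. They say nothing about bounded-degree networks or about typical random weights. They also do not contradict Theorem 1 of \cite{source}, which has stronger hypotheses and exponentially large hidden constants.

Three questions remain open. The first is the gap between $n/\log^2n$ and $n\log n$. The second is whether $\exp(\tilde O(n/\Nt))$ cells suffice for every network below the threshold. Proposition~\ref{prop:rate} only rules out stable single-edge examples with a larger exponent. The third is whether about $\sqrt n$ bins suffice to recover most of the weights, which would make Theorem~\ref{thm:lower}(b) sharp.

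\section{Methods}
This section proves the results above. The analysis of the twisting dynamics is stated as Proposition~\ref{prop:twist} and proved in the Appendix.

\vspace{2pt}
\noindent\textbf{Notations}: Logarithms are natural unless a base is shown, and $\{U,V\}=UV+VU$. The Bhattacharyya coefficient of two laws is $\BC(p,q)=\sum_\omega\sqrt{p(\omega)q(\omega)}$. It is multiplicative over independent components, and $\BC\le\sqrt{1-\TV^2}$.

By informational completeness, each Pauli operator $U$ can be written as $U=\sum_\omega\widehat U(\omega)\Lambda_\omega$ with $\widehat U$ real. Let $L\ge1$ bound all the values $|\widehat U(\omega)|$, and put $\widehat Q=(1-\widehat Z)/2$. Products of these functions over distinct genes are unbiased estimators of the corresponding tensor products. We often use the following fact: if a statistic of modulus at most $C$ has means differing by $\eta$ under two laws, then their distance is $\TV\ge\eta/(2C)$. Note also that a coherent gene has $\langle Q_i\rangle\ge(1-z_i^2)/4\ge\kappa^2/4$.

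\begin{definition}[Branches]
For a given background, a \emph{branch} $\sigma\in\{0,1\}^{\calA}\times\{\pm1\}^{\calB}$ is a list of eigenvalues of the operators $Q_a$, $a\in\calA$, and $Y_b$, $b\in\calB$. Let $|\sigma\rangle$ be the corresponding basis state of the hubs, and let $\alpha_\sigma$ be its initial amplitude. Substituting $\sigma$ into the background Hamiltonian gives a Hamiltonian on the remaining genes. Let $\phi_{\sigma,t}$ be the state that it produces at time $t$, and let $q_{\sigma,t}$ be the outcome law of that state.
\end{definition}

\subsection{Proof of Theorem \ref{thm:hidden}}
\textit{Proof Outline}: The edges from $\calA$ to $\calB$ only change the relative phases of the branches. We show that these phases are invisible when the outcomes of the other genes distinguish the branches. For part (a), we build a small subnetwork that partly reveals one hub during a window $[T,9T/8]$, and we use many copies for each window. For part (b), we attach single genes to all hubs with random signs.

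\begin{lemma}\label{lem:branch}
For every background and every $t$,
\[
\Delta(t)\le\sum_\sigma|\alpha_\sigma|^2\sum_{\sigma'\ne\sigma}\BC(q_{\sigma,t},q_{\sigma',t}).
\]
\end{lemma}
\begin{proof}
The operators $Q_a$ and $Y_b$ commute with the Hamiltonian of every completion. The state at time $t$ is therefore
\[
\sum_\sigma\alpha_\sigma e^{-\ii tE_\sigma}|\sigma\rangle\otimes\phi_{\sigma,t},
\qquad E_\sigma=\sum_{a\in\calA,\,b\in\calB}w_{ab}\sigma_a\sigma_b .
\]
Let $\omega$ and $\omega'$ be the outcome strings on the hubs and on the other genes. Their joint probability is
\[
\sum_{\sigma,\sigma'}\overline{\alpha_{\sigma'}}\alpha_\sigma\,e^{\ii t(E_{\sigma'}-E_\sigma)}
\langle\sigma'|\Lambda_\omega|\sigma\rangle\,\langle\phi_{\sigma',t}|\Lambda_{\omega'}|\phi_{\sigma,t}\rangle .
\]
The terms with $\sigma=\sigma'$ do not depend on the completion. Since the POVM elements are positive, the Cauchy--Schwarz inequality gives
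\[
\sum_\omega|\langle\sigma'|\Lambda_\omega|\sigma\rangle|\le1,\qquad
\sum_{\omega'}|\langle\phi_{\sigma',t}|\Lambda_{\omega'}|\phi_{\sigma,t}\rangle|\le\BC(q_{\sigma,t},q_{\sigma',t}).
\]
Hence $\Delta(t)\le\sum_{\sigma\ne\sigma'}|\alpha_\sigma\alpha_{\sigma'}|\,\BC(q_{\sigma,t},q_{\sigma',t})$. Now use $2|\alpha_\sigma\alpha_{\sigma'}|\le|\alpha_\sigma|^2+|\alpha_{\sigma'}|^2$ and the symmetry of $\BC$.
\end{proof}

For $m$ qubits, let $J_x=\frac12\sum_iX_i$, define $J_y$ and $J_z$ likewise, and put
\[
K_h:=\tfrac12\{J_y,J_z\}+hJ_y .
\]
The next proposition says that a change of order one in $h$ becomes visible at time of order $\log m/m$. It is visible through a rotation by a small angle, which any IC-POVM can estimate.

\begin{prop}\label{prop:twist}
There are $m_0$, $\Theta$ and $\eta>0$, depending only on $\kappa$, with the following property. Let $m\ge m_0$ be even. Let $\phi$ be a pure product state of $m$ qubits with
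\[
x_i\ge\kappa\ \text{ for all }i,\qquad \Big|\sum_iy_i\Big|\le2\sqrt m,\qquad\Big|\sum_iz_i\Big|\le2\sqrt m .
\]
Put $\bar M=\frac12\sum_ix_i$, and suppose that $m\le e^{\bar Mt}\le m^{9/8}$. Define
\[
\vartheta=4\Theta\sqrt m\,e^{-\bar Mt}\le\frac{4\Theta}{\sqrt m},\qquad
R(h)=\langle\phi|e^{\ii tK_h}e^{\ii\vartheta J_z}e^{-\ii tK_h}|\phi\rangle .
\]
Then $|R(h)-R(h')|\ge\eta$ whenever $|h|,|h'|\le1/2$ and $1/4\le|h-h'|\le1/2$.
\end{prop}

We now realize $K_h$ with the edges of QHGM.

\begin{lemma}[Recorder]\label{lem:recorder}
For each $T\in(0,1]$ there is an $m\le CT^{-1}\log(2/T)$ with the following property. Take a hub and any $m+1$ coherent genes that are not hubs. One can choose background weights among these genes, and between them and the hub, so that for all $t\in[T,9T/8]$ the outcome laws of these genes for the two values of the hub satisfy $\BC\le e^{-c}$.
\end{lemma}
\begin{proof}
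Choose an even $m\ge m_0$ with $2\log m/(\kappa m)\le T$ and $m\le CT^{-1}\log(2/T)$. Call one of the genes $g$, and let $\calR$ be the set of the other $m$.

\textit{Choice of signs.} Split $\calR$ into pairs. Give the two genes of each pair opposite signs $\zeta_i=\pm1$, independently and uniformly for each pair. Put $\xi_i=\sgn x_i$ and $\upsilon_i=\xi_i\zeta_i$. Then $\sum_i\zeta_i=0$, and
\[
\EE\Big[\Big(\sum_i\upsilon_iy_i\Big)^2+\Big(\sum_i\zeta_iz_i\Big)^2\Big]\le2m .
\]
Fix signs for which both sums have modulus at most $2\sqrt m$. The operators $(\xi_iX_i,\upsilon_iY_i,\zeta_iZ_i)$ obey the Pauli relations. We define $J_x,J_y,J_z$ from them, so the initial state of $\calR$ meets the hypotheses of Proposition~\ref{prop:twist}. Since $\sum_i\zeta_i=0$,
\begin{equation}\label{eq:identities}
\sum_{i\ne j}\zeta_i\upsilon_j\,Q_iY_j+\frac12\sum_j\xi_jY_j=-\{J_y,J_z\},
\qquad \sum_i\zeta_iQ_i=-J_z,
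\end{equation}
where all indices run over $\calR$.

\textit{Choice of weights.} Let $\gamma=\log m/(\bar MT)$. Then $\gamma\le1$, because $\bar M\ge\kappa m/2$. No edge will enter $g$, so $Q_g$ is conserved. For a hub $a\in\calA$, set
\[
w_{ij}=-\tfrac\gamma2\zeta_i\upsilon_j,\qquad w_{gj}=-\tfrac\gamma4\xi_j,\qquad w_{aj}=\tfrac\gamma4\upsilon_j .
\]
By \eqref{eq:identities}, the Hamiltonian of $\calR$ on the subspace $Q_g=1$ is $\gamma K_h$ with $h=\sigma_a/2$. For a hub $b\in\calB$, set
\[
w_{ij}=\tfrac\gamma2\zeta_i\upsilon_j,\qquad w_{gj}=\tfrac\gamma4\xi_j,\qquad w_{ib}=-\tfrac\gamma4\zeta_i .
\]
On $Q_g=1$ this gives $\gamma(-\frac12\{J_y,J_z\}+\frac14\sigma_bJ_z)$. Rename $(J_x,J_z,-J_y)$ as $(J_x,J_y,J_z)$. This is a rotation of every qubit about the $x$-axis, so it preserves the hypotheses on the state. The Hamiltonian becomes $\gamma K_h$ with $h=\sigma_b/4$.

In both cases the two values of $h$ differ by $1/2$. If the weights at the hub are multiplied by $s\in[1/2,1]$, they differ by $s/2$, which Proposition~\ref{prop:twist} also allows.

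\textit{Readout.} For $t\in[T,9T/8]$ we have $m\le e^{\bar M\gamma t}\le m^{9/8}$, so Proposition~\ref{prop:twist} applies at time $\gamma t$. Write $J_z=\frac12\sum_iU_i$, where each $U_i$ is a signed Pauli operator. The statistic
\[
S=\widehat Q(\omega_g)\prod_{i\in\calR}\Big(\cos\frac\vartheta2+\ii\,\widehat U_i(\omega_i)\sin\frac\vartheta2\Big)
\]
is unbiased for $Q_g\otimes e^{\ii\vartheta J_z}$, so its mean is $\langle Q_g\rangle R(h)$. It is bounded:
\[
|S|\le L(1+L^2\vartheta^2/4)^{m/2}\le Le^{2L^2\Theta^2}.
\]
Its means for the two values of the hub differ by at least $\kappa^2\eta/4$. Thus $\TV\ge c$, and the bound on $\BC$ follows.
\end{proof}

\textit{Proof of part (a).} Take $c_0\le\kappa/4$, so that at least $\kappa n/2$ coherent genes are not hubs. A \emph{bank} for a hub consists of one recorder for each time $T=(9/8)^jt_0\le1$, $j\ge0$. The windows of a bank cover $[t_0,1]$. Summing a geometric series, a bank uses at most $Ct_0^{-1}\log(1/t_0)$ genes. We can therefore give each of the $2k$ hubs
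\[
r=\Big\lfloor\frac{c\,nt_0}{k\log(1/t_0)}\Big\rfloor
\]
banks, with all recorders disjoint. All other weights are zero.

In a fixed branch, different recorders evolve independently, and each depends only on the value of its own hub. Fix $t\in[t_0,1]$. If $\sigma$ and $\sigma'$ differ at $d$ hubs, Lemma~\ref{lem:recorder} gives $\BC(q_{\sigma,t},q_{\sigma',t})\le e^{-crd}$. By Lemma~\ref{lem:branch},
\[
\Delta(t)\le\min\big\{1,\ (1+e^{-cr})^{2k}-1\big\}\le4ke^{-cr}.
\]
This proves (a). \hfill$\square$

\textit{Proof of part (b).} Choose disjoint sets $\calR_\calA$ and $\calR_\calB$, each consisting of $\lfloor\kappa n/4\rfloor$ coherent genes that are not hubs. Give every edge from $\calA$ to $\calR_\calA$, and every edge from $\calR_\calB$ to $\calB$, an independent uniform weight $\pm1/2$. All other weights are zero.

In a fixed branch, each gene of $\calR_\calA$ rotates about the $y$-axis, and each gene of $\calR_\calB$ rotates about the $z$-axis. Suppose that two branches differ at $d$ hubs. At least $d/2$ of these lie on one side. Let $d'$ be their number, and consider a gene attached to that side. Its rotation angles in the two branches differ by $tS$, where $S$ is a sum of $d'$ independent signs. Since the gene is coherent, its two Bloch vectors are at distance at least $2\kappa|\sin(tS/2)|$. Its two outcome laws therefore have $\BC\le1-c\sin^2(tS/2)$. For $t\le1$,
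\[
\EE\sin^2(tS/2)=\tfrac12(1-\cos^{d'}t)\ge\tfrac12(1-e^{-d't^2/2})\ge c\min\{1,dt^2\}.
\]
The sums $S$ of different genes are independent, so
\[
\EE\,\BC(q_{\sigma,t},q_{\sigma',t})\le\exp(-c_1n\min\{1,dt^2\}).
\]
Take $c_0\le c_1/4$. For $t\in[t_0,1]$, Lemma~\ref{lem:branch} gives
\[
\EE\,\Delta(t)\le\min\big\{1,\ 4^ke^{-c_1n}+(1+e^{-c_1nt^2})^{2k}-1\big\}\le Cne^{-cnt_0^2}.
\]
Hence some background has $\int_{t_0}^1\Delta(t)\,dt\le Cne^{-cnt_0^2}$.

Finally, $\|H(\bfw)\|\le n^2$, so $\Delta$ is $2n^2$-Lipschitz. Let $\Delta_*\le1$ be its maximum on $[t_0,1]$. Then $\Delta\ge\Delta_*/2$ on a subinterval of length $\Delta_*/(4n^2)$. Thus $\Delta_*^2\le8n^2\int_{t_0}^1\Delta(t)\,dt$, which proves (b). \hfill$\square$

\subsection{Proof of Theorem \ref{thm:lower}}
\textit{Proof Outline}: With high probability all bins fall after $t_0=1/(8\Nt)$. We apply Le Cam's two-point argument to two completions of a background.

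Suppose that a background with $k$ hubs on each side satisfies
\begin{equation}\label{eq:small}
\max_{t\in[t_0,1]}\Delta(t)\le\frac1{8\Nt\Nc}.
\end{equation}
Let $\bfw^+$ and $\bfw^-$ be the completions in which all $k^2$ weights equal $+1$ and $-1$. The probability that some time falls below $t_0$ is at most $1/8$. Given times that are all at least $t_0$, the two laws of the outcomes are within $1/8$ in total variation, by \eqref{eq:small}. So the two laws of the full data are within $1/4$.

Let $\Sigma=\sum_{a\in\calA,b\in\calB}\widehat w_{ab}$. Then
\[
\Pr\nolimits_{\bfw^+}\{\Sigma\le0\}+\Pr\nolimits_{\bfw^-}\{\Sigma>0\}\ge\tfrac34,
\]
so one of these probabilities exceeds $1/3$. On the corresponding event, the average absolute error over the $k^2$ edges is at least $1$. Hence $\|\widehat\bfw-\bfw\|_\infty\ge1$ and $\|\widehat\bfw-\bfw\|_2\ge k$.

For (a), take $k=\lfloor c_2n/(\Nt\log(2\Nt)\ell)\rfloor$ with $c_2$ small. Then $k\le c_0n$, and the hypothesis with $c\le c_2/2$ gives $k\ge1$. Since $\log(1/t_0)\le3\log(2\Nt)$, the bound in Theorem~\ref{thm:hidden}(a) is at most $Cn\,(n\Nt\Nc)^{-c_3/c_2}$, where $c_3$ does not depend on $c_2$. This gives \eqref{eq:small} when $c_2$ is small enough.

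For (b), take $k=\lfloor c_0n\rfloor$. If the constant in the hypothesis is small enough, then $k\ge1$, and Theorem~\ref{thm:hidden}(b) gives \eqref{eq:small}. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:upper}}
\textit{Proof Outline}: The two weights between $a$ and $b$ are determined by the derivative at time zero of one two-gene observable. We estimate that derivative by interpolating through logarithmically many bins that lie before time $1/(200n)$.

Let $e_i^\perp$ be a unit vector orthogonal to $e_i$. Put $\nu_i=\langle e_i^\perp|Q|e_i\rangle$ and $\mu_i=\langle e_i^\perp|Y|e_i\rangle$. Then $|\nu_i|\le1/2$, $|\mu_i|\le1$, and
\[
\overline{\nu_i}\mu_i=\langle QY\rangle-\langle Q\rangle\langle Y\rangle=\tfrac12(y_iz_i+\ii x_i).
\]
Let $F(t)$ be the expectation at time $t$ of $O=|e_ae_b\rangle\langle e_a^\perp e_b^\perp|$. We have $O\psi_0=0$, and only the terms acting on both $a$ and $b$ can flip both genes. Hence
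\[
\ii F'(0)=w_{ab}\,\nu_a\mu_b+w_{ba}\,\nu_b\mu_a .
\]
This is a real $2\times2$ linear system. Its determinant has modulus $\frac14|x_ay_bz_b-x_by_az_a|\ge\Gamma/4$. So it suffices to estimate $F'(0)$ to within $\Gamma\varepsilon/2$.

Each gene occurs in at most $2n$ terms of the Hamiltonian, and each commutator with a term enlarges the support by at most one gene. Therefore $|F^{(r)}(t)|\le(4n)^r(r+1)!$ for all $t$. On $[0,\tau]$ with $\tau=1/(200n)$, the function $F$ is within $(D+2)50^{-D-1}$ of its Taylor polynomial of degree $D$.

Divide $(0,\tau]$ into $4(D+1)$ equal intervals, and keep every second one. If fewer than $D+1$ of the kept intervals contain a sampled time, then some $D+1$ of them are all empty. This has probability at most $4^{D+1}e^{-\Nt\tau/4}$, which is at most $\delta/2$ when $\Nt\ge Cn(D+\log(1/\delta))$. Otherwise there are sampled times $s_0<\dots<s_D\le\tau$ with $s_j-s_i\ge(j-i)\tau/(4D+4)$ for $i<j$. Their Lagrange basis polynomials $\mathcal L_i$ satisfy
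\[
\sum_{i=0}^D|\mathcal L_i'(0)|\le\frac D\tau\sum_{i=0}^D\frac{(4D+4)^D}{i!\,(D-i)!}\le600\,nD\,22^D .
\]
Let $\widehat F(s_i)$ be the empirical mean of a bounded unbiased estimator of $O$. By Hoeffding's inequality, if $\Nc\ge C\,2^{12D}\log(nD/\delta)$, then with probability at least $1-\delta/2$ all these means, for all pairs $a,b$, are accurate to $2^{-6D}$. In that case
\[
\Big|\sum_i\mathcal L_i'(0)\widehat F(s_i)-F'(0)\Big|
\le600\,nD\,22^D\big((D+2)50^{-D-1}+64^{-D}\big)\le Cn2^{-D}.
\]
Taking $D=\lceil\log_2(2Cn/(\Gamma\varepsilon))\rceil$ completes the proof. \hfill$\square$

\subsection{Proof of Corollary \ref{cor:threshold}}
Let $\theta_i$ and $\varphi_i$ be the polar and azimuthal angles. Then $|x_i|=|\sin\theta_i\cos\varphi_i|\ge1/4$ with probability at least $4/9$. So (C1) holds with $\kappa=1/4$, except with probability $e^{-cn}$. Next,
\[
|x_ay_bz_b-x_by_az_a|=|\sin\theta_a\sin\theta_b|\,
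|\cos\varphi_a\sin\varphi_b\cos\theta_b-\sin\varphi_a\cos\varphi_b\cos\theta_a| .
\]
The last factor is at least $|\sin\varphi_b\cos\theta_b|\,|\cos(\varphi_a+\varphi_*)|$ for some $\varphi_*$ independent of $\varphi_a$. So the expression is at least a product of five factors, each distributed as the absolute sine of a uniform angle. Each factor is at most $n^{-3}$ with probability at most $n^{-3}$. A union bound gives $\Gamma\ge n^{-15}$ with probability $1-O(1/n)$. Now apply Theorems~\ref{thm:upper} and~\ref{thm:lower}(a). \hfill$\square$

\subsection{Proof of Proposition \ref{prop:rate}}
Write $H(\bfw^\pm(s))=H_\pm+sV$, where $\|V\|\le4n$. For $O=Q_aU_b$ with $U\in\{X,Z\}$, define
\[
G(s)=\sum_\pm\pm\langle\psi_0|e^{\ii t(H_\pm+sV)}\,O\,e^{-\ii t(H_\pm+sV)}|\psi_0\rangle .
\]
This function is entire in $s$, and $|G(s)|\le2e^{8nt|\operatorname{Im}s|}$.

At $s=0$ the genes $a,b$ are decoupled from the rest. When $Q_a=1$, gene $b$ rotates about the $y$-axis by the angle $\pm2t$, so its two Bloch vectors are at distance at least $2\kappa\sin2t$. Hence $|G(0)|\ge ct$ for one choice of $U$.

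The two-constants theorem \cite[Theorem 4.3.7]{ransford} bounds $\log|G|$ at an interior point of a domain by the average of its boundary bounds with respect to harmonic measure. Apply it to the disc $|s|<2$ slit along $[1/2,1]$. The slit has harmonic measure $\lambda\in(0,1)$ at the origin, an absolute constant. We obtain
\[
ct\le|G(0)|\le\Big(\max_{[1/2,1]}|G|\Big)^\lambda\big(2e^{16nt}\big)^{1-\lambda}.
\]
For real $s$, $|G(s)|\le2L^2\,\TV(p_{t,\bfw^+(s)},p_{t,\bfw^-(s)})$, and the claim follows. \hfill$\square$

\appendix
\subsection{Proof of Proposition \ref{prop:twist}}
\textit{Proof Outline}: The collective spin starts near an unstable fixed point of $K_0$. Its wave packet splits in two, travels along both halves of the equator, and meets again at the opposite point. The term $hJ_y$ acts like a magnetic flux through the equator and gives the two halves the relative phase $e^{2\pi\ii h}$. We make this precise by comparing $K_h$ with a transport equation on the circle, which can be solved exactly.

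In this proof, constants depend only on $\kappa$ unless a subscript says otherwise. The notation $o(1)$ refers to $m\to\infty$ with $\kappa$, $\Theta$ and an auxiliary $\epsilon$ fixed. It is uniform in $\phi$, $t$ and $h$. Note that $\kappa m/2\le\bar M\le m/2$ and $t\le C\log m/m$.

\vspace{4pt}
\noindent\textit{Step 1: The angle representation.}
We use Villain's representation of a spin \cite{villain}. Decompose $(\mathbb C^2)^{\otimes m}=\bigoplus_jV_j\otimes\calK_j$, where $V_j$ is the spin-$j$ representation with $J_z$-eigenbasis $|j,l\rangle$. Both $j$ and $l$ are integers, since $m$ is even. Let $\calK=\bigoplus_j\calK_j$, and let $M$ act as $j+1/2$ on the \emph{sector} $\calK_j$. The map
\[
|j,l\rangle\otimes\chi\mapsto(2\pi)^{-1/2}e^{\ii l\varphi}\chi
\]
embeds the state space isometrically in the space of $2\pi$-periodic, square-integrable, $\calK$-valued functions. Under this map,
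\[
J_z=P:=-\ii\partial_\varphi,\qquad
J_x+\ii J_y=e^{\ii\varphi}\sqrt{\big(M^2-(P+\tfrac12)^2\big)_+}.
\]
These formulas extend $J_x$, $J_y$ and $K_h=\frac12\{J_y,P+h\}$ to bounded self-adjoint operators on the larger space. The extensions commute with $M$ and preserve the embedded subspace.

For all real $s$ we have $|M-\sqrt{(M^2-s^2)_+}|\le s^2/M$. Put $\langle P\rangle=1+|P|$ and $\widetilde K_h=\frac M2\{\sin\varphi,P+h\}$. For smooth $G$, it follows that
\begin{align}
\|(J_x-M\cos\varphi)G\|+\|(J_y-M\sin\varphi)G\|&\le C\|M^{-1}\langle P\rangle^2G\|,\label{eq:approx1}\\
\|(K_h-\widetilde K_h)G\|&\le C\|M^{-1}\langle P\rangle^3G\|.\label{eq:approx2}
\end{align}

\vspace{4pt}
\noindent\textit{Step 2: The initial wave packet.}
In a product state, each collective spin component is a sum of bounded independent variables. Hence
\[
\|(J_x-\bar M)\phi\|+\|J_y\phi\|+\|J_z\phi\|\le C\sqrt m,\qquad\|J_z^2\phi\|\le Cm .
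\]
On the embedded subspace, $M^2=J_x^2+J_y^2+J_z^2+1/4$, and each component has norm $m/2$. So $\|(M^2-\bar M^2)\phi\|\le Cm^{3/2}$, and therefore $\|(M-\bar M)\phi\|\le C\sqrt m$.

Let $F$ be the projection of $\phi$ onto the sectors with $|M-\bar M|\le m^{2/3}$. Then $\|F-\phi\|=o(1)$. From now on we work only in these sectors, where
\[
M=(1+o(1))\bar M,\qquad e^{Mt}=(1+o(1))e^{\bar Mt}.
\]
Define $f(u)=m^{-1/4}F(u/\sqrt m)$ for $|u|\le\pi\sqrt m$, and $f(u)=0$ otherwise. On this interval, $\|f\|_{L^2}\le1$ and $\|f'\|_{L^2}\le C$. So, on the interval,
\begin{equation}\label{eq:holder}
\|f(u)\|\le C,\qquad\|f(u)-f(u')\|\le C|u-u'|^{1/2}.
\end{equation}

We claim that the measure $\|f(u)\|^2du$ is within $o(1)$, in Kolmogorov distance, of the normal law with mean $\mu$ and variance $\varsigma^2$ given by
\[
\mu=\frac{\sqrt m\,\langle J_y\rangle}{\bar M}\in\Big[-\frac2\kappa,\frac2\kappa\Big],\qquad
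\varsigma^2=\frac{m\operatorname{Var}(J_y)}{\bar M^2}\in[\kappa^2,\kappa^{-2}].
\]
Fix a real $q$, and put $r=q\sqrt m/\bar M$. For $|r'|\le|r|$, the state $e^{\ii r'J_y}\phi$ is a product state with $|\langle J_z\rangle|\le C_q\sqrt m$. Hence $\|\langle P\rangle^2e^{\ii r'J_y}F\|\le C_qm$. Duhamel's formula and \eqref{eq:approx1} give
\[
\|(e^{\ii rJ_y}-e^{\ii rM\sin\varphi})F\|\le C_q|r|\longrightarrow0 .
\]
By the central limit theorem for $J_y$ and L\'evy's continuity theorem, the variable $\sqrt m\,(M/\bar M)\sin\varphi$ has the stated normal approximation in the state $F$. The approximation is uniform because $(\mu,\varsigma)$ ranges over a compact set. Also, \eqref{eq:approx1} gives $\|(M\cos\varphi-\bar M)F\|\le C\sqrt m$, so $\cos\varphi>0$ with probability $1-o(1)$. Thus $u=\sqrt m\,\varphi$ has the same normal approximation, which proves the claim.

These normal densities are bounded below on $[-1,1]$. Averaging over a small fixed interval around $0$ and using \eqref{eq:holder}, we conclude that for large $m$,
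\begin{equation}\label{eq:center}
\|f(0)\|^2\ge c.
\end{equation}

Now fix $\epsilon\in(0,1/4)$. Convolve $f$ with a smooth probability density supported in $[-\epsilon,\epsilon]$. Multiply the result by a smooth cutoff with values in $[0,1]$, which equals $1$ on $2\epsilon\le|u|\le1/\epsilon$ and is supported in $\epsilon\le|u|\le2/\epsilon$. Call the product $f_\epsilon$. The bound on $f'$, the bound \eqref{eq:holder} and the normal tails give
\begin{equation}\label{eq:smooth}
\|f_\epsilon-f\|_{L^2}\le C\sqrt\epsilon+o(1),\qquad\|f_\epsilon\|_{H^3}\le C_\epsilon .
\end{equation}
Let $G_0(\varphi)=m^{1/4}f_\epsilon(\sqrt m\,\varphi)$ for $|\varphi|\le\pi$. Then $\|G_0-\phi\|\le C\sqrt\epsilon+o(1)$.

\vspace{4pt}
\noindent\textit{Step 3: Comparison with transport.}
In each sector, let $\Phi_s$ be the flow of $\dot\varphi=M\sin\varphi$ on $(-\pi,\pi)$. Explicitly,
\[
\tan\frac{\Phi_s(\varphi)}2=e^{Ms}\tan\frac\varphi2,\qquad
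\varrho_s(\varphi):=\frac1{\Phi_s'(\varphi)}=e^{-Ms}\cos^2\frac\varphi2+e^{Ms}\sin^2\frac\varphi2 .
\]
By the method of characteristics, the solution of $\ii\partial_sG_s=\widetilde K_hG_s$ is $G_s=\mathcal U_sG_0$, where $\mathcal U_s$ is the unitary map
\begin{equation}\label{eq:transport}
(\mathcal U_sG)(\Phi_s(\varphi))=\varrho_s(\varphi)^{1/2}\,e^{-\ii h(\Phi_s(\varphi)-\varphi)}\,G(\varphi).
\end{equation}
Differentiating \eqref{eq:transport} gives $(P+h)\,\mathcal U_s=\mathcal U_s\,\frac12\{\varrho_s,P+h\}$ on smooth functions supported in $(-\pi,\pi)$. In the variable $u$, the last factor is
\[
\tfrac12\big\{\widetilde\varrho,\,-\ii\partial_u+h/\sqrt m\big\},\qquad\widetilde\varrho(u)=\sqrt m\,\varrho_s(u/\sqrt m).
\]
For $|u|\le2/\epsilon$ and $s\le t$, the function $\widetilde\varrho$ and its first three derivatives are bounded by
\[
C_\epsilon\big(\sqrt m+e^{Ms}/\sqrt m\big)\le C_\epsilon m^{5/8}.
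\]
With \eqref{eq:smooth}, this gives $\|\langle P\rangle^3G_s\|\le C_\epsilon m^{15/8}$. Duhamel's formula and \eqref{eq:approx2} now yield
\[
\|e^{-\ii tK_h}G_0-G_t\|\le C_\epsilon\,t\,m^{7/8}\le C_\epsilon m^{-1/8}\log m=o(1).
\]
Consequently,
\begin{equation}\label{eq:close}
\|e^{-\ii tK_h}\phi-G_t\|\le C\sqrt\epsilon+o(1).
\end{equation}

\vspace{4pt}
\noindent\textit{Step 4: The two halves meet again.}
Put $\beta=4\sqrt m\,e^{-\bar Mt}\le4/\sqrt m$, so that $\vartheta=\beta\Theta$. Define $v(u)$ by
\[
\Phi_t(u/\sqrt m)=\pi\sgn u+\beta v(u).
\]
Then $\tan(\beta v/2)=-e^{-Mt}\cot(u/(2\sqrt m))$ and $v'(u)=1/(\beta\sqrt m\,\varrho_t(u/\sqrt m))$. Uniformly over the sectors and over $\epsilon/2\le|u|\le4/\epsilon$, it follows that
\[
v(u)=-\frac1u+o(1),\qquad v'(u)=\frac1{u^2}+o(1).
\]
The phase in \eqref{eq:transport} is $e^{-\ii\pi h\sgn u}+o(1)$. Define a unitary map on $L^2(\mathbb R;\calK)$ by
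\[
(\mathcal T_hf)(v)=e^{\ii\pi h\sgn v}\,|v|^{-1}f(-1/v).
\]
Since $f_\epsilon$ is bounded in $H^1$, the function $v\mapsto\sqrt\beta\,G_t(\pi+\beta v)$ on $|v|\le\pi/\beta$ is within $o(1)$ of $\mathcal T_hf_\epsilon$ in $L^2$. Both functions are supported in $|v|\le2/\epsilon$. In the variable $v$, the operator $e^{\ii\vartheta P}$ is translation by $\Theta$. So \eqref{eq:smooth} and \eqref{eq:close} give
\[
R(h)=\int_{\mathbb R}\big\langle\mathcal T_hf(v),\mathcal T_hf(v+\Theta)\big\rangle\,dv+O(\sqrt\epsilon)+o(1).
\]
The integrand depends on $h$ only for $-\Theta<v<0$, where it carries the factor $e^{2\pi\ii h}$. Substituting $v=-\Theta/(1+s)$ on that interval, we obtain
\begin{equation}\label{eq:signal}
R(h)-R(h')=\frac{e^{2\pi\ii h}-e^{2\pi\ii h'}}\Theta\,\mathcal I+O(\sqrt\epsilon)+o(1),
\end{equation}
where
\[
\mathcal I=\int_0^\infty\Big\langle f\Big(\frac{1+s}\Theta\Big),f\Big(-\frac{1+1/s}\Theta\Big)\Big\rangle\frac{ds}s .
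\]

\vspace{4pt}
\noindent\textit{Step 5: The interference term does not vanish.}
Let $\Theta\ge2$. For $1\le s\le\Theta$, both arguments of $f$ have modulus at most $2s/\Theta$. By \eqref{eq:holder}, the inner product is $\|f(0)\|^2+O(\sqrt{s/\Theta})$. This range contributes $\|f(0)\|^2\log\Theta+O(1)$ to $\mathcal I$. By \eqref{eq:holder} and the Cauchy--Schwarz inequality, the range $s>\Theta$ contributes at most
\[
C\Big(\int_\Theta^\infty\Big\|f\Big(\frac{1+s}\Theta\Big)\Big\|^2ds\Big)^{1/2}\Big(\int_\Theta^\infty\frac{ds}{s^2}\Big)^{1/2}\le C
\]
in modulus. The range $s<1$ is handled in the same way after replacing $s$ by $1/s$. Hence
\[
\mathcal I=2\|f(0)\|^2\log\Theta+O(1),
\]
where the implied constant depends only on $\kappa$.

We now fix the parameters in order. By \eqref{eq:center}, we can choose $\Theta$ so that $|\mathcal I|\ge1$ for all large $m$. Next we choose $\epsilon$ so that the term $O(\sqrt\epsilon)$ in \eqref{eq:signal} is at most $1/(5\Theta)$. Finally we choose $m_0$ so that the term $o(1)$ is also at most $1/(5\Theta)$. For $1/4\le|h-h'|\le1/2$ we have $|e^{2\pi\ii h}-e^{2\pi\ii h'}|\ge\sqrt2$. Therefore $|R(h)-R(h')|\ge1/\Theta$, and the proposition holds with $\eta=1/\Theta$. \hfill$\square$

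\end{document}
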